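# Fair Traffic Signal Online Control with Bounded Waiting: When the Linear Regret Term Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A traffic signal controller should learn good phases without leaving any lane waiting for long. For a linear contextual bandit with $K$ phases and $m$ minimum-share constraints, Shao et al. gave a regret bound containing the term $mT/(2\eta)$, which is linear in the horizon $T$ when the queue parameter $\eta$ is fixed. We study this term under the same benchmark, for shares that are feasible with margin $\epsilon>0$. We require that, on every sample path, no movement falls more than $B$ rounds short of its share in any time window. For adaptive contexts and $B\ge 4e\ln(em)/\epsilon$, we reduce the term to $O(T\ln(em)/(\epsilon B))$. If contexts react to the controller only after a known lag $\tau$, and also $B\ge20K^2$, the linear term decays as $1/\tau$. For almost every feasible share vector, it vanishes once $\tau$ exceeds a threshold independent of $T$. We then obtain $B=8K^2$ and regret $O(\sqrt T\log T)$, plus the cumulative error in forecasting neighboring intersections. Lower bounds on explicit families of instances show that the factor $\ln m/\epsilon$, the decay $1/\tau$, and a lag threshold are necessary in general.

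**Index Terms**—Traffic signal control, Contextual multi-armed bandit, Fairness, Virtual queue, Online rounding

## 1 Introduction

Adaptive traffic signals relieve congestion by giving green time to the movements that benefit most. A controller that pursues only this goal may starve a lightly used lane. Each movement therefore needs a minimum share of green time, delivered regularly enough that no driver waits too long.

Shao et al. [1] formulated this task as a contextual Multi-Armed Bandit (MAB) with fairness constraints. Their FCTSC algorithm combines Upper Confidence Bound (UCB) indices, virtual queues, and a forecast of the neighbors' phases. With $m$ movement signals and features of norm at most $L$, their main theorem bounds the regret by

$$\frac{mT}{2\eta}+C_2\sqrt T\log(TL)+C_3\sqrt T. \tag{1}$$

The three terms pay for fairness, learning, and forecasting. Their fairness proof bounds the time average of the expected total queue length by $(m/2+\eta)/\epsilon$, for rewards of unit range. A queue bound independent of $T$ thus comes with a regret bound linear in $T$.

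Two questions arise. Firstly, how large must the linear term be? Secondly, when can it be removed? Sampling each phase independently from a fair distribution removes it, but the service deficits can then grow like $\sqrt T$. The difficulty is to remove it while keeping them bounded.

To answer these questions, we propose a Frame-Rounding Traffic Signal Control algorithm, called FRTSC. It runs in polynomial time and keeps every virtual queue at most $B$ on every sample path. Our contributions are as follows:

- For arbitrary adaptive contexts and $B\ge4e\ln(em)/\epsilon$, the linear term is at most $4e\ln(em)T/(\epsilon B)$. With $B$ of order $\eta/\epsilon$, this replaces the factor $m$ in (1) by $O(\ln(em))$.
- If contexts react with a known lag $\tau$ and also $B\ge20K^2$, the linear term is $O(T/(B\tau))$ for a fixed intersection and fixed shares. Contexts that do not react to the controller leave no linear term.
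- If the shares are at distance $\Delta>0$ from an explicit null set, a lag of $2\lceil4K^2/\Delta\rceil$ already removes the linear term, with $B=8K^2$.
- We prove three lower bounds. The first matches our coefficient $\ln m/(\epsilon B)$ when $m$ is a large power of two, $m^{-1/3}\le\epsilon\le1/4$, and $B$ is large. The others show that the orders $1/(B\tau)$ and $1/\Delta$ cannot be improved in general.

Our learning term has the same order in $T$ as that of (1). We keep the forecast error explicit, and do not prove or assume that fictitious play converges.

## 2 Related Works

The virtual-queue approach to fair bandits was developed by Li, Liu, and Ji [2], whose bound has the same type of linear term. Such a term also appears in the work of Wu and Li [3] on service regularity. For i.i.d. contexts, Liu et al. [4] obtain $\tilde O(\sqrt T)$ regret against a stronger benchmark and eventually zero expected violation, while allowing virtual queues of order $\sqrt T$. Patil et al. [5] guarantee fairness on every prefix, without contexts and with one constraint per arm. Recent methods [6], [7] handle adversarial contexts and unknown costs, with violation bounds that grow with $T$. Liang and Modiano [8] prove regret–queue trade-offs in adversarial networks against an oracle that sees the future. Jin [9] sharpens the dimension dependence of unconstrained learning with adaptive contexts, which is separate from the term studied here.

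Our tools have several sources. Squared $q$-norm potentials are standard in online learning [10]. Rounding one binary digit at a time is a classical discrepancy technique [11], and alternating between the members of a pair comes from the carpool problem [12]. We also use optimal online vector balancing [13], [14]. Online rounding with exact marginals is studied in [15], [16]. Absorbing past errors into a nondegenerate linear program follows the re-solving idea of Jasin and Kumar [17].

To our knowledge, earlier work gives neither the sharp coefficient of the linear term under window fairness nor its dependence on the reaction lag.

## 3 System Overview and Problem

### 3.1 System Overview

We fix one intersection, with $m$ movement signals and $K\ge2$ phases, running for $T\ge K$ rounds. A phase is a set of movements. Let $A\in\{0,1\}^{m\times K}$ be the incidence matrix, with column $A_a$ for phase $a$. For $g\in\mathbb R^m$, define

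$$\mathcal P(g)=\{p\in\mathbb R_+^K:\ \mathbf 1^\top p=1,\ Ap\ge g\}.$$

The required shares form a vector $f\in(0,1)^m$. As in [1], they are strictly feasible: $\mathcal P(f+\epsilon\mathbf 1)\neq\emptyset$ for some *margin* $\epsilon>0$.

Let $a_t$ be the phase selected in round $t$. The *deficit* of an interval $I$ of rounds is the vector $\sum_{t\in I}(f-A_{a_t})$.

**Definition 1 (Window Fairness).** An algorithm is *$B$-fair* if, with probability one, every coordinate of the deficit of every interval is at most $B$.

Equivalently, the virtual queues of [1], given by $Q(1)=0$ and $Q(t+1)=[Q(t)+f-A_{a_t}]^+$, never exceed $B$. For $B$ independent of $T$, this implies the mean rate stability proved in [1]. It also means that movement $s$ is never red for more than $B/f_s$ consecutive rounds.

**Definition 2 (Nondegeneracy).** A vector $g$ is *degenerate* if $g=Ap-y$ for a probability vector $p$ and a vector $y\ge0$ that together have at most $m$ positive entries. Let $\Delta$ be the $\ell_\infty$ distance from $f$ to the set of degenerate vectors.

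That set is a finite union of closed polyhedra of dimension at most $m-1$. Hence $\Delta>0$ for Lebesgue-almost every $f$.

### 3.2 Contextual MAB Modeling and Problem Formulation

In round $t$, the agent receives a context $o_t$. It contains a feature vector $x_{t,h}\in\mathbb R^d$ for each joint phase $h$ of the neighbors, and a forecast $\hat P_t$ of that joint phase. The agent selects $a_t$, and then observes the joint phase $h_t$ and a reward $r_t\in[0,1]$. There are unknown vectors $\theta_a$ with

$$\|\theta_a\|_2\le1,\qquad \|x_{t,h}\|_2\le L,\qquad x_{t,h}^\top\theta_a\in[0,1].$$

Let $\mathcal F_t$ be the history through round $t$, including the agent's past coins and the environment's private choices so far. New coins of the agent are independent of this history. Given $\mathcal F_{t-1}$ and the coins of round $t$, the joint phase $h_t$ has an $\mathcal F_{t-1}$-measurable law $P_t$. Given also $h_t$, the reward has mean $x_{t,h_t}^\top\theta_{a_t}$.

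**Definition 3 (Lag).** The environment has *lag* $\tau\ge1$ if $o_t$ is $\mathcal F_{(t-\tau)^+}$-measurable for all $t$. The agent still sees $o_t$ only in round $t$.

Lag $1$ is the general adaptive model, and covers lane counts that respond at once to the agent's phase. Contexts that ignore the agent's behavior have every lag. Intermediate values describe delayed responses, such as those transmitted through other intersections.

Write $\mu_t(a)=\sum_hP_t(h)x_{t,h}^\top\theta_a$ and $V(U,g)=\max_{p\in\mathcal P(g)}p^\top U$. The benchmark of [1] plays the best fair distribution in each round. The regret and the forecast error are

$$\mathcal R=\mathbb E\sum_{t=1}^T\big(V(\mu_t,f)-\mu_t(a_t)\big),\qquad E_T=\mathbb E\sum_{t=1}^T\delta_t,$$

where $\delta_t$ is the total variation distance between $\hat P_t$ and $P_t$. If forecasts converge at the rate $1/\sqrt t$ invoked in [1], then $E_T=O(\sqrt T)$.

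Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and

$$q=2\ln(em),\qquad G=e\ln(em),\qquad \Lambda=\ln(KT)+\ln(1+TL^2).$$

## 4 The FRTSC Algorithm

The basic idea is to divide time into frames of $n$ rounds. Within a frame, the agent computes fair distributions and rounds them so that the accumulated error is bounded and has mean zero. It then settles this error, either through a ledger or by changing the shares of the next frame. The second method costs nothing in expectation if it finishes before the contexts can react.

Firstly, we define the indices. Put $z_t=x_{t,h_t}$ and

$$M_a(t)=I+\sum_{i\le t:\,a_i=a}z_iz_i^\top,\qquad \hat\theta_a(t)=M_a(t)^{-1}\sum_{i\le t:\,a_i=a}r_iz_i.$$

Round $t$ uses the data up to a round $\rho(t)<t$ specified below. With $\gamma=1+\sqrt{d\Lambda}$, let

$$U_t(a)=\sum_h\hat P_t(h)\,\mathrm{clip}_{[0,1]}\Big(x_{t,h}^\top\hat\theta_a(\rho(t))+\gamma\|x_{t,h}\|_{M_a(\rho(t))^{-1}}\Big).$$

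Secondly, we construct the rounding procedure from the following known result.

**Fact 1** (Aden-Ali [14, Theorem 2]; see also [13]). There is a linear-time randomized online signing algorithm with the following property. For any fixed sequence of at most $N$ vectors in the Euclidean unit ball, with probability at least $1-\delta$, all signed prefix sums have $\ell_\infty$ norm at most $\sqrt{C_0\ln(2N/\delta)}$. Here $C_0$ is an absolute constant.

A *signer* receives pairs $a<b$ of phases and returns a sign for each. It applies Fact 1 to the vectors $(A_a-A_b)/\sqrt m$ until the signed sum of the vectors $A_a-A_b$ first exceeds $K^2$ in $\ell_\infty$ norm. From then on, it gives successive occurrences of each pair the signs $+,-,+,\dots$. All its outputs are multiplied by one independent fair sign.

A *rounder* has independent signers at levels $1,\dots,J$, where $J=\lceil\log_2(nK)\rceil$. Given a distribution $p_t$, it sets $\pi_a=\sum_{b\le a}p_t(b)$, draws $\omega$ uniformly from $[0,1)$, and forms

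$$p_t^{(J)}(a)=2^{-J}\big(\lfloor2^J\pi_a+\omega\rfloor-\lfloor2^J\pi_{a-1}+\omega\rfloor\big).$$

For $j=J,\dots,1$, the integer vector $2^jp_t^{(j)}$ has an even number of odd entries. The rounder pairs them in index order. For each pair $(a,b)$, it obtains a sign $\varsigma$ from signer $j$ and adds $\varsigma2^{-j}(e_a-e_b)$, where $e_a$ is a coordinate vector. The result $p_t^{(j-1)}$ is a probability vector with entries in $2^{-(j-1)}\mathbb Z$. Finally $p_t^{(0)}=e_a$ for some $a$, which is the output.

Thirdly, we combine these components in one of two modes.

---

**Algorithm 1: The FRTSC algorithm.**

**Input:** the mode (ledger or repayment), $n$, and $B$. Initialize $W=u=0\in\mathbb R^m$. Repeat until round $T$:

1. If the mode is ledger and $\|W\|_q>B/2$, play one *repair round*. Select $a_t\in\arg\max_a\sum_sW_s^{q-1}A_{s,a}$ and set $W\leftarrow[W+f-A_{a_t}]^+$.
2. Otherwise, play a *frame* of $n$ rounds, truncated at $T$, with a new rounder.
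   - In each round, compute $p_t\in\arg\max_{p\in\mathcal P(f+u)}p^\top U_t$ and play the rounder's output on $p_t$.
   - At the end, let $\xi=\sum_{t\in\text{frame}}A(p_t-e_{a_t})$.
   - In ledger mode, set $W\leftarrow[W+\xi]^+$. In repayment mode, set $u\leftarrow\xi/n$.

---

Ties are broken by a fixed rule. In ledger mode, $\rho(t)$ is the last round before the current frame or repair round. In repayment mode, it is the last round before the *previous* frame, and is $0$ in the first two frames.

We analyze three settings.

| Setting | Mode | Frame length $n$ | Budget $B$ | Assumption |
|---|---|---|---|---|
| S1 | ledger | $1$ | at least $4G/\epsilon$ | none |
| S2 | ledger | $\min\{\tau,\lceil\sqrt{T/K}\rceil\}$ | at least $\max\{4G/\epsilon,20K^2\}$ | lag $\tau$ |
| S3 | repayment | $\lceil4K^2/\Delta\rceil$ | $8K^2$ | $\Delta>0$ and lag $\tau\ge2n$ |

Besides evaluating the indices, a round requires one linear program in $K$ variables and $O(mK\log(nK))$ operations for rounding.

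## 5 Theoretical Analysis

We first establish fairness and then bound the regret.

### 5.1 Fairness Analysis

**Lemma 1.** Let a rounder receive at most $n$ distributions, and let $X=\max_i\|\sum_{t\le i}A(p_t-e_{a_t})\|_\infty$.

(a) For any inputs, $X\le D:=\min\{n,2K^2\}$.

(b) If the inputs are fixed independently of the rounder's coins, then $\mathbb E[e_{a_t}]=p_t$ and $\mathbb E[X^2]\le C\min\{K^4,m\ln(nK)\}$.

*Proof.* Clearly $X\le n$. The initial rounding changes each entry by at most $2^{-J}$, so it contributes at most $nK2^{-J}\le1$ to $X$.

Let $X_j$ be the largest $\ell_\infty$ norm of a signed prefix sum of the vectors $A_a-A_b$ at signer $j$. Its first stage contributes at most $K^2+1$. In its second stage, each pair has net coefficient $0$ or $\pm1$, and each movement distinguishes at most $K^2/4$ pairs. Thus $X_j\le5K^2/4+1\le2K^2-1$. Part (a) follows from

$$X\le1+\sum_{j=1}^J2^{-j}X_j. \tag{2}$$

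For (b), the initial rounding is unbiased. Condition on its coins and on the coins of all signers above level $j$. The entire input of signer $j$ is then fixed, and its common fair sign makes every output unbiased. Hence $\mathbb E p_t^{(j-1)}=\mathbb E p_t^{(j)}$, which gives the marginals.

Under the same conditioning, apply Fact 1 with $N=nK$ and $\delta=K^{-4}$, and put $D_0^2=C_0m\ln(2nK^5)$. If $D_0\le K^2$, then with probability at least $1-K^{-4}$ the second stage never starts and $X_j\le D_0$. Thus $\mathbb EX_j^2\le D_0^2+4$. If $D_0>K^2$, then $X_j\le2D_0$ surely. Minkowski's inequality in (2), together with (a), completes the proof. □

**Lemma 2.** Suppose $\Delta>0$. For every $U\in\mathbb R^K$ there is a vector $\lambda(U)$ such that, whenever $\|u\|_\infty<\Delta$, the set $\mathcal P(f+u)$ is nonempty and

$$V(U,f+u)=V(U,f)+\lambda(U)^\top u.$$

*Proof.* Write the constraints as $Ap-y=f+u$, $\mathbf 1^\top p=1$, and $p,y\ge0$. These $m+1$ equations are linearly independent. At $u=0$, choose a basis that is both primal and dual feasible. Its $m+1$ basic variables are positive, since $f$ is not degenerate.

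These variables are affine in $u$. If one became zero along the segment from $0$ to $u$, the first such point would give a degenerate vector at distance less than $\Delta$ from $f$. The basis therefore stays primal feasible. Dual feasibility does not depend on $u$, so the basis stays optimal and the value is affine. □

**Lemma 3.** Let $\Phi(W)=\frac12\|W\|_q^2$. For $W\ge0$ and any $v$,

$$\Phi([W+v]^+)\le\Phi(W)+\nabla\Phi(W)^\top v+G\|v\|_\infty^2. \tag{3}$$

In S1 and S2, each repair round decreases $\Phi$ by at least $\epsilon B/4$.

*Proof.* Taking positive parts does not increase $\Phi$. For $x\ne0$, differentiation and Hölder's inequality give

$$v^\top\nabla^2\Phi(x)v\le(q-1)\|x\|_q^{2-q}\sum_s|x_s|^{q-2}v_s^2\le(q-1)\|v\|_q^2.$$

Also $\|v\|_q^2\le m^{2/q}\|v\|_\infty^2\le e\|v\|_\infty^2$. Since $\nabla\Phi$ is continuous, integration gives (3).

The gradient $\nabla\Phi(W)$ has nonnegative entries $\|W\|_q^{2-q}W_s^{q-1}$. Its $\ell_1$ norm is at least its $\ell_{q/(q-1)}$ norm, which equals $\|W\|_q$. The repair phase maximizes $\nabla\Phi(W)^\top A_a$. Comparing it with a distribution in $\mathcal P(f+\epsilon\mathbf 1)$ yields

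$$\nabla\Phi(W)^\top(f-A_{a_t})\le-\epsilon\|W\|_q\le-\epsilon B/2.$$

Now use (3) and $G\le\epsilon B/4$. □

**Theorem 1.** FRTSC is $B$-fair in each of S1, S2, and S3. This remains true if the lag assumption fails.

*Proof.* Consider ledger mode. A frame starts with $\|W\|_q\le B/2$, and repair rounds decrease this norm. By Lemma 1(a), we always have $\|W\|_q\le B/2+\sqrt eD$.

Since $f\le Ap_t$, the deficit of a whole frame or repair round is at most the resulting change in $W$, coordinatewise. The whole frames and repair rounds inside an interval therefore contribute at most $B/2+\sqrt eD$. Its incomplete frames contribute at most $3D$. The total is at most $B/2+5D\le B$, because $B\ge10D$ in both S1 and S2.

Consider repayment mode. Here $\|u\|_\infty\le2K^2/n\le\Delta/2$, so all programs are feasible by Lemma 2. Let $u_t$ be the value of $u$ in round $t$, and let $\xi_j$ be the error of frame $j$, with $\xi_0=0$. Define

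$$Z_t=\sum_{i\le t}\big(A(p_i-e_{a_i})-u_i\big).$$

After $i$ rounds of frame $j$, this sum equals $(1-i/n)\xi_{j-1}$ plus the current rounding error of that frame. Hence $\|Z_t\|_\infty\le4K^2$. Since $f-A_{a_t}\le Z_t-Z_{t-1}$, every interval has deficit at most $8K^2$. □

### 5.2 Regret

The next lemma separates learning from scheduling. It is the standard optimism argument of [18], applied to delayed estimates.

**Lemma 4.** If $\rho(t)\ge t-w$ for all $t$, then

$$\mathcal R\le\mathbb E\sum_t\big(V(U_t,f)-U_t(a_t)\big)+C\big(d\sqrt{KT}+wdK\big)\Lambda+2E_T.$$

*Proof.* The reward noise is conditionally $\frac12$-sub-Gaussian. By [18, Theorem 2], for each $a$, with probability at least $1-\delta$,

$$\|\hat\theta_a(t)-\theta_a\|_{M_a(t)}\le1+\tfrac12\sqrt{2\ln(1/\delta)+\ln\det M_a(t)}\quad\text{for all }t.$$

Take $\delta=1/(KT)$. With probability at least $1-1/T$, all these norms are at most $\gamma$, and then

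$$-\delta_t\le U_t(a)-\mu_t(a)\le\delta_t+\sum_hP_t(h)\min\{1,2\gamma\|x_{t,h}\|_{M_a(\rho(t))^{-1}}\}.$$

The left inequality gives $V(\mu_t,f)\le V(U_t,f)+\delta_t$. The failure event costs at most $2$ in expectation. Since $h_t$ has conditional law $P_t$, it remains to bound

$$\sum_t\min\{1,2\gamma\|z_t\|_{M_{a_t}(\rho(t))^{-1}}\}. \tag{4}$$

The sequence $\Gamma_t=\sum_a\ln\det M_a(t)$ increases from $0$ to at most $dK\Lambda$. Hence at most $wdK\Lambda/\ln2$ rounds satisfy $\Gamma_{t-1}-\Gamma_{\rho(t)}>\ln2$. Each of them contributes at most $1$ to (4).

In all other rounds, $M_a(t-1)\preceq2M_a(\rho(t))$, because the relative eigenvalues are at least $1$ and have product at most $2$. Moreover,

$$\min\{1,\|z_t\|^2_{M_{a_t}(t-1)^{-1}}\}\le2(\Gamma_t-\Gamma_{t-1}).$$

By the Cauchy–Schwarz inequality, these rounds contribute at most $4\gamma\sqrt{TdK\Lambda}\le Cd\sqrt{KT}\Lambda$. □

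We can now state the main result.

**Theorem 2.** Let $\mathcal E=Cd\sqrt{KT}\,\Lambda+2E_T$. The regret of FRTSC satisfies the following bounds.

(a) In S1, for arbitrary adaptive contexts,
$$\mathcal R\le\frac{4GT}{\epsilon B}+\mathcal E.$$

(b) In S2, for contexts with lag $\tau$,
$$\mathcal R\le\frac{CG\min\{K^4,\,m\ln(K\tau)\}}{\epsilon B}\Big(\frac T\tau+\sqrt{KT}\Big)+\mathcal E.$$

(c) In S3, for $\Delta>0$ and lag $\tau\ge2\lceil4K^2/\Delta\rceil$,
$$\mathcal R\le\frac{CdK^3\Lambda}{\Delta}+\mathcal E.$$

*Proof.* Condition on the history before a frame. The frame has at most $\tau$ rounds, so all its contexts are determined. Its estimates and its value of $u$ are also determined, and hence so are all its vectors $U_t$ and $p_t$. Lemma 1(b) gives, under this conditioning,

$$\mathbb E\,U_t(a_t)=V(U_t,f+u),\qquad\mathbb E\,\xi=0. \tag{5}$$

*Ledger mode.* Here $u=0$, so frames contribute zero to the expected sum in Lemma 4. Each repair round contributes at most $1$.

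Let $\sigma^2$ bound the conditional expectation of $\|\xi\|_\infty^2$. By (3) and (5), a frame increases $\Phi$ by at most $G\sigma^2$ in expectation. There are at most $\lceil T/n\rceil$ frames, and $\Phi$ is nonnegative and starts at zero. Lemma 3 therefore gives

$$\mathbb E[\text{number of repair rounds}]\le\frac{4G\sigma^2\lceil T/n\rceil}{\epsilon B}.$$

In S1, take $n=\sigma=1$. In S2, take $\sigma^2$ from Lemma 1(b) and use $\lceil T/n\rceil\le2(T/\tau+\sqrt{KT})$. In both settings, Lemma 4 applies with $w=n$, and $ndK\le2d\sqrt{KT}$. This proves (a) and (b).

*Repayment mode.* The first frame has $u=0$ and contributes zero. Let $t$ lie in frame $j\ge2$. Since $\tau\ge2n$ and $\rho(t)=(j-2)n$, the vector $U_t$ is $\mathcal F_{(j-2)n}$-measurable. By (5), $\xi_{j-1}$ has mean zero given $\mathcal F_{(j-2)n}$. Equation (5) and Lemma 2 now yield

$$\mathbb E\big[U_t(a_t)\mid\mathcal F_{(j-2)n}\big]=V(U_t,f)+\tfrac1n\lambda(U_t)^\top\mathbb E\big[\xi_{j-1}\mid\mathcal F_{(j-2)n}\big]=V(U_t,f).$$

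The expected sum in Lemma 4 is thus exactly zero. Taking $w=2n$ proves (c). □

To compare with (1), set $B=4(G+\eta)/\epsilon$ in (a). The first term is then at most $e\ln(em)T/\eta$. Here $B$ bounds each queue at all times, whereas [1] bounds the sum of the queues on average.

For contexts that do not react, (b) with $\tau=T$ gives $O(\sqrt T\log T)+2E_T$ with constant $B$, for every strictly feasible $f$. Part (c) gives the same order with a constant lag, for almost every feasible $f$.

## 6 Performance Limits

In this section, we show that the linear terms above cannot be avoided in general. The bounds hold even when the reward parameters are known and $E_T=0$.

**Theorem 3.** In each case below, there is an instance on which every $B$-fair algorithm has the stated regret.

(a) Let $m$ be a sufficiently large power of two, $m^{-1/3}\le\epsilon\le1/4$, $B\ge B_0(m,\epsilon)$, and $T\ge512B^2$. With $K=3m-2$, margin $\epsilon$, and lag $1$,
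$$\mathcal R\ge c\,\frac{T\ln m}{\epsilon B}.$$

(b) Let $m\ge4$ be a power of two, $\tau\ge1$, $B\ge\sqrt m$, and $T\ge33B^2(1+\tau)$. With $K=m+1$, margin $1/2$, and lag $\tau$,
$$\mathcal R\ge c\,\frac TB\min\Big\{1,\frac m\tau\Big\}.$$

(c) Let $0<\Delta\le1/(8\tau)$ and $B\ge1$. With $m=K=2$, nondegeneracy distance $\Delta$, and lag $\tau$,
$$\mathcal R\ge\frac{\Delta T}{8B}-B.$$

*Proof.* Take $d=K$, $\theta_a=e_a$, a single joint phase of the neighbors, and noiseless rewards. The environment can then present any reward vector in $[0,1]^K$ as the context. When time is divided into epochs, all rewards after the last complete epoch are zero.

*Part (a).* Let $H_1=\mathbf 1,H_2,\dots,H_m$ be the columns of a Hadamard matrix, and put $f=\frac12\mathbf 1$. The *basic* phases are $(\mathbf 1\pm H_j)/2$ for $j\ge2$. The other phases are the $m$ cyclic intervals of length $\lceil(\frac12+\epsilon)m\rceil$. The uniform distribution on basic phases lies in $\mathcal P(f)$, and the uniform distribution on intervals gives margin $\epsilon$.

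Let $k=\lceil m^{3/4}\rceil$. Call a set of $k$ movements *balanced* if every phase serves a fraction of it in $[\frac12-\epsilon,\frac12+3\epsilon]$. Each phase serves a fraction in $[\frac12,\frac12+2\epsilon]$ of all movements. By Hoeffding's inequality for sampling without replacement, a uniform $k$-set is unbalanced with probability at most $6m\exp(-2m^{1/12})$. Define

$$\Psi(Z)=\max\Big\{0,\ \max_{S\text{ balanced}}\frac1k\sum_{s\in S}Z_s\Big\}.$$

This function is continuous and positively homogeneous, and it satisfies

$$|\Psi(Z-A_a)-\Psi(Z-A_b)|\le4\epsilon\quad\text{for all }Z,a,b. \tag{6}$$

Let $Y_\ell$ be the deficit of $\ell$ independent uniform basic phases. One step has mean zero and covariance $(mI-\mathbf 1\mathbf 1^\top)/(4(m-1))$. Thus $Y_\ell/\sqrt\ell$ converges in law to $\alpha(\zeta-\bar\zeta\mathbf 1)$, where $\alpha\ge\frac12$, $\zeta$ is standard Gaussian, and $\bar\zeta$ is its coordinate average.

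The indices of the $k$ largest coordinates of $\zeta$ form a uniform $k$-set. The number of coordinates exceeding $\frac12\sqrt{\ln m}$ is binomial with mean $m^{7/8-o(1)}$. So, with probability tending to one as $m\to\infty$, the top $k$ indices form a balanced set, their coordinates exceed $\frac12\sqrt{\ln m}$, and $|\bar\zeta|\le1$. For large $m$, this gives $\mathbb E\Psi(\zeta-\bar\zeta\mathbf 1)\ge\frac13\sqrt{\ln m}$.

Since $\Psi$ is nonnegative and continuous, weak convergence implies $\mathbb E\Psi(Y_\ell)\ge\frac18\sqrt{\ell\ln m}$ for large $\ell$. Choose $\ell=\lceil256B^2/\ln m\rceil$. For large $B$, we have $\mathbb E\Psi(Y_\ell)\ge2B$ and $\ell\le512B^2/\ln m$.

Use epochs of length $\ell$, and put $\Psi_i(Z)=\mathbb E\Psi(Z+Y_{\ell-i})$. In round $i$ of an epoch whose deficit so far is $Z$, present the rewards

$$\mu(a)=\frac{\Psi_i(Z+f-A_a)-\min_b\Psi_i(Z+f-A_b)}{4\epsilon}.$$

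They lie in $[0,1]$ by (6). Comparing with the uniform distribution on basic phases, the regret of this round is at least

$$\frac{\Psi_{i-1}(Z)-\Psi_i(Z+f-A_{a_t})}{4\epsilon}.$$

These terms telescope. Fairness makes $\Psi$ of the final deficit at most $B$, so each epoch costs at least $B/(4\epsilon)$. There are at least $T/(2\ell)$ complete epochs, which proves (a).

*Part (b).* Let $H$ be a Hadamard matrix of order $k=m/2$. The movements are $(i,\pm1)$ for $i\le k$. Phase $(j,\varsigma)$, for $j\le k$ and $\varsigma=\pm1$, serves the movements $(i,\varsigma H_{ij})$. One further phase serves all movements. Put $f=\frac12\mathbf 1$.

To *offer pair $j$ at price $\lambda$* means to give reward $\frac12+\varsigma\lambda$ to phase $(j,\varsigma)$, and zero to all phases outside this pair. The benchmark then earns at least $\frac12$. Playing $(j,\varsigma)$ has regret at least $-\varsigma\lambda$. Playing outside the pair, which we call a *miss*, has regret at least $\frac12$.

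A cycle consists of $k-1$ active rounds offering pairs $2,\dots,k$, followed by $\tau$ idle rounds offering pair $1$ at price zero. An epoch has $\lceil32B^2/(k-1)\rceil$ cycles. For $j\ge2$, let $y_j$ be the sum of the signs with which pair $j$ has been played, when offered, in the current epoch. Its price is $y_j/(16B)$. If $\|y\|_2\ge4B$ at the start of a cycle, all remaining rounds of the epoch are made idle.

All prices lie in $[-\frac14,\frac14]$. Every offer depends only on active rounds of earlier cycles, so the lag is $\tau$. Also, $\|y\|_2\le4B+\sqrt k\le5B$ throughout.

Suppose an epoch has $N$ misses and $N'$ active rounds that are not misses. The identity $-2\varsigma y_j=1+y_j^2-(y_j+\varsigma)^2$ shows that its regret is at least

$$\frac N2+\frac{N'-\|y\|_2^2}{32B}, \tag{7}$$

where $y$ is the final vector.

Let $Y_j$ be the signed count of *all* plays of pair $j$ in the epoch, and let $N_0$ count plays of the further phase. Movement $(i,\pm1)$ has deficit $\mp\frac12(HY)_i-\frac12N_0$. Fairness gives $\|Y\|_2=\|HY\|_2/\sqrt k\le2B+N_0$. On coordinates $j\ge2$, the vectors $Y$ and $y$ differ only through the other $N-N_0$ misses. Hence $\|y\|_2\le2B+N$.

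If $\|y\|_2\ge4B$, then $N\ge2B$ and (7) is at least $B-25B/32>B/5$. Otherwise no cycle was made idle, so $N+N'\ge32B^2$ and (7) is at least $B/2$. An epoch lasts at most $33B^2(1+\tau/(k-1))\le T$ rounds, which proves (b).

*Part (c).* Each phase serves one of the two movements, and $f=(\Delta,\frac12)$. Every degenerate vector $g$ has $g_1\in\{0,1\}$, $g_2\in\{0,1\}$, or $g_1+g_2=1$. Since $(0,\frac12)$ is degenerate and $\Delta\le\frac18$, the distance in Definition 2 is $\Delta$.

Let $Q_t\le B$ be the virtual queue of movement $1$, with $Q_t=0$ for $t\le1$. Give phase $1$ reward zero, and give phase $2$ reward $(B+Q_{t-\tau+1})/(2B)$. This environment has lag $\tau$.

Write $g_t=\mathbb 1\{a_t=1\}$, $N=\sum_tg_t$, and $X=N-\Delta T\ge-B$. Let $R$ be the regret along a sample path. Since $Q_{t-\tau+1}\ge Q_t-\frac18$ and $\sum_tQ_{t-\tau+1}\le\sum_tQ_t$,

$$2BR=\sum_t(B+Q_{t-\tau+1})(g_t-\Delta)\ge BX-\frac N8+\sum_tQ_t(g_t-\Delta).$$

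Let $v_t=Q_{t+1}-(Q_t+\Delta-g_t)\in[0,1]$. Then $\sum_tv_t\le X+B$ and $Q_{t+1}^2=(Q_t+\Delta-g_t)^2-v_t^2$. Summing, and using $(1-\Delta)^2\ge\frac34$, we get

$$2\sum_tQ_t(g_t-\Delta)\ge\tfrac34N-(X+B)-B^2.$$

Consequently,

$$2BR\ge\frac N4+\Big(B-\frac12\Big)X-\frac{B+B^2}{2}\ge\frac{\Delta T}4-2B^2.$$

This proves (c). □

Part (a) matches the linear term of Theorem 2(a) up to an absolute constant. On the instances of part (b), for budgets allowed in S2, the better of Theorem 2(a) and 2(b) has the right linear coefficient up to a factor $O(\ln m\cdot\ln(m\tau))$. For fixed $m$, that coefficient is exactly of order $1/(B\tau)$.

The shares in part (b) are degenerate and incur linear regret at every fixed lag, so Theorem 2(c) cannot be extended to all shares. Part (c) shows that its lag requirement has the right order in $\Delta$.

## 7 Conclusion

We have studied the fairness term in the regret bound of Shao et al. under a guarantee that holds in every window and on every sample path. For adaptive contexts, its coefficient can be made logarithmic in the number of movements, which is optimal in the range of Theorem 3(a). A reaction lag reduces the term further. For nondegenerate shares, a lag independent of the horizon removes it, so bounded waiting is compatible with $O(\sqrt T\log T)$ regret, apart from the forecast error. The best dependence of the budget and the lag threshold on $K$ remains open.
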